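# Neural Network Approximation on Polytopes: A Sharp Jackson Inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a Jackson inequality for ReLU networks on an arbitrary convex polytope in $\mathbb R^d$. Networks of width $O(W)$ and depth $O(L)$, with all parameters in $[-1,1]$, approximate a normalized function in $L^p$ with an error bounded by its Ditzian–Totik modulus at the scale $(W^2L^2\log W)^{-1/d}$, plus an exponentially small term. This holds for every order of the modulus and every $1\le p\le\infty$, with no exceptional set. It improves the main theorem of Li, Zhang, Zeng and Fan by a power of the network size. The Ditzian–Totik step weight may moreover be raised to any power $\lambda<2$, whereas the inequality fails for $\lambda=2$. We also treat smoothness measured in $L^q$ with $q<p$ and prove matching lower bounds. On the cube, this improves the best known rate for Sobolev and Besov balls from $(WL)^{-2s/d}$ to $(W^2L^2\log W)^{-s/d}$.

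## 1. Introduction

A basic problem in the theory of deep learning is to determine the accuracy that a network of given width and depth can reach. For Hölder balls on a cube and bounded parameters, the answer is now known up to constants [13]. Polytopes are the natural next domains: the linear regions of a ReLU network are polyhedral, and many target functions lose regularity along faces and interfaces.

Li, Zhang, Zeng and Fan [10, Theorem 1.1] approximate a continuous function $f$ on a convex polytope $K$ by a network of width $O(\max\{N^3,N^{d-1}\log N\})$ and depth $O(\log N)$ that vanishes outside $K$. Off a set of arbitrarily small measure, their error is $O(\tilde\omega_K(f,N^{-1})+N^{-\alpha})$, where $\tilde\omega_K$ is the Ditzian–Totik modulus of continuity. Two questions remain.

- **How large must the network be?** The network in [10] emulates one polynomial on each parallelepiped of a cover. It uses links within layers, and its depth is tied to its width. No lower bound is given.
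- **Which modulus governs the error?** The Ditzian–Totik weight reflects the resolution of polynomials near a boundary, and networks need not share this limit. The sharp network bounds of [13, 15], on the other hand, use only unweighted smoothness in the uniform norm.

We answer both questions by replacing global polynomials with quantized piecewise polynomials on graded meshes. The main difficulty is that the coefficients vary greatly in size and, in the nonlinear regime, are sparse. We store them in a variable-length code that a network can decode with no logarithmic loss and with bounded parameters.

### 1.1. Main results

Throughout, $K\subset\mathbb R^d$ is a convex polytope with nonempty interior, and $\mathcal E$ is the set of unit vectors parallel to its edges. For $x\in K$ and $e\in\mathcal E$, let $\tilde d_K(e,x)$ be the geometric mean of the distances from $x$ to the two ends of the chord $K\cap(x+\mathbb Re)$. Put

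$$\Delta^r_vf(x)=\sum_{k=0}^r(-1)^k\binom rk f\big(x+(\tfrac r2-k)v\big)$$

if $x\pm rv/2\in K$, and $\Delta^r_vf(x)=0$ otherwise. For $\lambda\ge0$ define

$$\omega^r_\lambda(f,t)_q=\max_{e\in\mathcal E}\ \sup_{0<h\le t}\big\|\Delta^r_{h\,\tilde d_K(e,\cdot)^\lambda e}f\big\|_{L^q(K)} .$$

The case $\lambda=0$ is the ordinary directional modulus, and $\lambda=1$ is the Ditzian–Totik modulus. In particular $\tilde\omega_K(f,t)=\omega^1_1(f,t)_\infty$. A larger $\lambda$ shortens the steps near the boundary and so tolerates stronger singularities. Target functions in $L^\infty(K)$ are always assumed continuous.

Let $\mathcal N(W,L,B)$ be the set of functions $\mathbb R^d\to\mathbb R$ computed by ordinary feedforward ReLU networks with at most $L$ hidden layers of at most $W$ neurons, and with all weights and biases bounded by $B$ in absolute value. Logarithms are to base 2. For integers $W\ge2$ and $L\ge1$ we write

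$$n=n(W,L)=W^2L^2\log W .$$

**Theorem 1.1.** *Let $r\in\mathbb N$, $0\le\lambda<2$, $1\le p\le\infty$ and $\alpha>0$. There is a constant $C=C(K,r,\lambda,p,\alpha)$ such that, for all $W\ge2$, $L\ge1$ and all $f$ with $\|f\|_{L^p(K)}\le1$, some $\phi\in\mathcal N(CW,CL,1)$ satisfies*

$$\|f-\phi\|_{L^p(K)}\le C\Big(\omega^r_\lambda\big(f,(W^2L^2\log W)^{-1/d}\big)_p+W^{-\alpha L}\Big).\tag{1.1}$$

*If $p<\infty$, then $\phi$ can be chosen to vanish outside $K$.*

Some additive term is needed for $r\ge3$, because quadratic polynomials then have modulus zero. In the setting of [10] it can be dropped.

**Corollary 1.2.** *Let $0\le\lambda<2$. For all $f\in C(K)$, $W\ge2$ and $L\ge1$, some $\phi\in\mathcal N(CW,CL,\infty)$ satisfies*

$$\|f-\phi\|_{L^\infty(K)}\le C\,\omega^1_\lambda(f,n^{-1/d})_\infty,\qquad C=C(K,\lambda).$$

*For every compact $K'\subset\operatorname{int}K$, the same bound holds on $K'$ for a network in this class that vanishes outside $K$.*

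Take $\lambda=1$. With the width and depth used in [10], the argument $N^{-1}$ of the modulus is replaced by at most $N^{-2\max\{3,d-1\}/d}\le N^{-3/2}$. Conversely, the accuracy of [10] is reached at depth $O(\log N)$ with width only $O(N^{d/2}(\log N)^{-3/2})$.

The next theorem allows smoothness to be measured in a weaker norm than the error.

**Theorem 1.3.** *Let $r\in\mathbb N$, $0\le\lambda<2$, $1\le q<p\le\infty$, $\alpha>0$ and $\theta>\frac{2d}{2-\lambda}\big(\frac1q-\frac1p\big)$. Then Theorem 1.1 holds, with $C$ depending also on $q$ and $\theta$, when (1.1) is replaced by*

$$\|f-\phi\|_{L^p(K)}\le C\Big(\sup_{0<t\le n^{-1/d}}\frac{\omega^r_\lambda(f,t)_q}{(n^{1/d}t)^{\theta}}+W^{-\alpha L}\Big).$$

The scale $n^{-1/d}$ in both theorems is optimal.

**Theorem 1.4.** *Let $0\le\lambda<2$, $1\le q\le p\le\infty$ and $\frac{2d}{2-\lambda}\big(\frac1q-\frac1p\big)<s\le r$. Put*

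$$\mathcal B=\{f:\|f\|_{L^p(K)}\le1,\ \omega^r_\lambda(f,t)_q\le t^s\text{ for all }t>0\},$$

$$E(W,L,B)=\sup_{f\in\mathcal B}\ \inf_{\phi\in\mathcal N(W,L,B)}\|f-\phi\|_{L^p(K)}.$$

*Fix $b\ge0$. For all $W$ and $L$ exceeding a constant, and all $1\le B\le W^b$,*

$$E(W,L,B)\asymp(W^2L^2\log W)^{-s/d}.$$

*Moreover, $E(W,L,\infty)\ge c\,\big(W^2L^2\min\{\log(WL),W\}\big)^{-s/d}$. Hence the same order holds for unrestricted parameters whenever $L\le W^{O(1)}$ or $W=O(1)$.*

These results make three contributions.

1. **The optimal scale on polytopes.** The theorem of [10] is improved to the optimal network size, for all widths and depths, on all of $K$, and without links within layers.
2. **A larger family of moduli.** The estimate applies to each individual function, for all $r$, all $p$ and all $\lambda<2$.
3. **Sharp Sobolev and Besov rates.** For $K=[0,1]^d$, $\lambda=0$ and $r>s$, the condition in Theorem 1.4 is the strict Sobolev embedding condition. The unit balls of $W^{s,q}$ and $B^s_{q,q'}$ then lie in a multiple of $\mathcal B$. We thus gain a factor $(\log W)^{-s/d}$ over [20] and also bound the parameters. The Hölder rate of [13] is the case $p=q=\infty$.

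### 1.2. Superiority of graded meshes

The first example shows what is gained by allowing $\lambda>1$.

**Example 1.5.** Let $0<a<1$. Suppose $f\in C([0,1]^d)$ satisfies $|\partial_k^lf(x)|\le C_l\,x_k^{a-l}$ whenever $x_k>0$, for all $k$ and all $l\ge1$. Then $\omega^r_\lambda(f,t)_\infty=O(t^r)$ for $\lambda=2-2a/r$.

*Proof.* A step in direction $k$ has length $u\le t\,x_k^{1-a/r}$. If $x_k^{a/r}\ge rt$, then $ru/2\le x_k/2$, so the difference is $O(u^rx_k^{a-r})=O(t^r)$. Otherwise the difference is either zero or involves only points with $k$-th coordinate in $[0,2x_k]$. Along this segment $f$ oscillates by $O(x_k^a)=O(t^r)$. ∎

This covers the function $-\sum_kx_k^{1/3}\ln x_k$, for which [10] obtains the error $O(N^{-2/3}\ln N)$. With the same order of width and depth, Theorem 1.1 gives $O(N^{-s})$ for every $s$. The second example shows that the range of $\lambda$ cannot include 2.

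**Example 1.6.** Inequality (1.1) is false for $K=[0,1]$, $p=\infty$ and $\lambda=2$, even with unrestricted parameters.

*Proof.* Clip $\ln\frac x{1-x}$ to $[-m\pi,m\pi]$ and let $f_m$ be the sine of the result. Since $|f_m'|\le1/(x(1-x))$, we have $\omega_2^r(f_m,t)_\infty\le C_rt$ for $t\le1/r$, uniformly in $m$. Fix $W$ and $L$ so large that the right side of (1.1) is below 1 for all $m$. An approximant must then change sign at least $2m-1$ times. This is impossible for large $m$, because networks of fixed size have a bounded number of linear pieces. ∎

### 1.3. Related work

**Moduli of smoothness on polytopes.** Moduli with a variable step, including general power weights, are due to Ditzian and Totik [7]. Totik [17] proved the polynomial Jackson inequality on general polytopes, and we use his covering by parallelepipeds. The paper [10] brought this modulus into network approximation. A sequel [9] uses periodic $L^p$ moduli for height-augmented networks. For weighted analytic functions with point and edge singularities, exponential rates are proved in [12].

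**Approximation in terms of width and depth.** Bit extraction [3, 2] was turned into an approximation tool by Yarotsky [23]. Table 1 lists the closest results. Yang and Fan [21] extend [20] to anisotropic spaces and remark that a further logarithmic gain might be possible.

| Reference | Domain | Target and error norm | Parameters | Error |
|---|---|---|---|---|
| Shen–Yang–Zhang [15] | cube | continuous, $L^\infty$ | unrestricted | $\omega(f,n^{-1/d})$ |
| Siegel [16] | cube | Sobolev and Besov, $L^p$ | unrestricted | $L^{-2s/d}$ at fixed width |
| Yang [20] | cube | Sobolev and Besov, $L^p$ | unrestricted | $(WL)^{-2s/d}$ |
| Nagler [13] | cube | Hölder, $L^\infty$ | bounded | $n^{-s/d}$ |
| Li–Zhang–Zeng–Fan [10] | polytope | continuous, $L^\infty(K')$ | unrestricted | $\tilde\omega_K(f,N^{-1})+N^{-\alpha}$ |
| **Theorem 1.1** | polytope | any normalized $f$, $L^p$ | bounded | $\omega^r_\lambda(f,n^{-1/d})_p+W^{-\alpha L}$ |
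| **Theorem 1.4** | polytope | weighted Besov, $L^p$ | bounded | $\asymp n^{-s/d}$ |

*Table 1. Errors up to constants, with $n=W^2L^2\log W$.*

Several of our tools come from earlier work:

- Multiscale quantization goes back to Birman and Solomjak [4]. Its use in networks, with sparse vectors coded by their gaps, is due to Siegel [16] and Yang [20].
- Locating a block of data and then scanning it also appears in [18, 19].
- Sawtooth multiplication comes from [22, 11], and the median device from [11, 16, 13].
- Spaced digit codes and the removal of large parameters by rescaling are used in [13]; see also [14].
- Tabulating all short strings is the "four Russians" method [1].

The main new ingredient is Proposition 4.3. It stores an integer vector with $k$ nonzero entries among $M$ using $W^2L^2\log W$ proportional to its description length. The corresponding result of [20] lacks the factor $\log W$. The result of [19] has this factor, but pays $\log M$ rather than $\log(2M/k)$ for each position.

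## 2. Approximation on polytopes

In this section we reduce Theorems 1.1 and 1.3 to three statements, which are proved in Sections 3–5. To treat both theorems at once, we put $q=p$ and $\theta=0$ in the case of Theorem 1.1.

### 2.1. Notations and definitions

- Constants $C,c>0$ depend only on $K,r,\lambda,p,q,\theta,\alpha$ and on constants named in the hypotheses. Note that $4\le n\le W^{5L}$, so constant factors can be absorbed into $n^C$ or $W^{CL}$.
- We put $\beta=\lambda/2$ and $\gamma=1/(1-\beta)=2/(2-\lambda)$.
- Let $\mathcal A(y)=x_0+\varrho\sum_ky_ke_k$, where $\varrho>0$ and $e_1,\dots,e_d\in\mathcal E$ are linearly independent. The parallelepiped $\mathcal A([0,1]^d)$ is *admissible* if $\mathcal A([0,2]^d)\subset K$.
- Let $\chi:[0,1]\to[0,1]$ be the continuous function with $\chi(2^{-k})=2^{-k\gamma}$ for $k\ge0$ that is affine between these points. The *nodes of level $j$* are $\chi(i2^{-j})$, $0\le i\le2^j$. They cut $[0,1]$ into intervals $I_{j,1},\dots,I_{j,2^j}$. Since $\chi(t)\asymp t^\gamma$, $\chi'(t)\asymp t^{\gamma-1}$ and $\gamma\beta=\gamma-1$,
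$$|I_{j,i}|\asymp2^{-j}(i2^{-j})^{\gamma-1},\qquad\int_{I_{j,i}}y^{-\beta}\,dy\asymp2^{-j}.\tag{2.1}$$
- A *cell* $Q$ of level $j$ is a product of $d$ such intervals, and $\xi_Q:Q\to[0,1]^d$ is the coordinatewise increasing affine bijection. Let $\mathbf c=(c_{Q,\nu})$ be indexed by these cells and by $\nu\in\{0,\dots,r-1\}^d$. Then $S_j[\mathbf c]$ denotes the function equal to $\sum_\nu c_{Q,\nu}\,\xi_Q^\nu$ on $Q$.
- The *description length* of $\mathbf c\in\mathbb Z^M$ with $k$ nonzero entries is
$$H(\mathbf c)=k\log(2M/k)+\sum_i\log(1+|c_i|),\qquad H(0)=0.$$
- With $\sigma(t)=\max\{t,0\}$, the *gate* is $G_R(t,z)=\sigma(z-Rt)-\sigma(-z-Rt)$. It equals $z$ if $t=0$. It equals $0$ if $t\ge1$ and $|z|\le R$. For every $t\ge0$ we have $|G_R(t,z)|\le|z|$.

The following notion lets us use a few large weights during the construction and remove them at the end.

**Definition 2.1.** A *circuit* is a layered feedforward network in which each unit applies either $\sigma$ or the identity. Biases are regarded as weights on edges from a constant source 1. The *gain* is the maximum of $\prod\max\{1,|w|\}$ over all directed paths of edges with nonzero weights $w$. A map is *$(W,L)$-computable* if it agrees on its domain with a circuit of width at most $CW$, depth at most $CL$ and gain at most $W^{CL}$.

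This property is preserved by a bounded number of compositions and juxtapositions. Maxima, minima and medians of boundedly many numbers have circuits of bounded size and gain.

Suppose scalar circuits with a common input of bounded dimension have widths $W_j$, depths $L_j$ and gains at most $\Gamma$. Their sum can be computed in two ways:

- *in parallel*, with width $\sum W_j$ and depth $1+\max L_j$;
- *in series*, carrying the input and the partial sum along, with width $C+\max W_j$ and depth $1+\sum L_j$.

In both layouts a path enters at most one summand, so the gain remains at most $\Gamma$.

**Lemma 2.2.** *Every $(W,L)$-computable function $\mathbb R^d\to\mathbb R$ belongs to $\mathcal N(CW,CL,1)$.*

*Proof.* Let $\Gamma(v)\ge1$ be the largest product over paths ending at the unit $v$, with $\Gamma=1$ at the sources. Divide the value of each unit by $\Gamma(v)$. By positive homogeneity, this replaces the weight $w$ of an edge $u\to v$ by $w\Gamma(u)/\Gamma(v)\in[-1,1]$.

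The output has now been divided by some $\Gamma\le W^m$, where $m\le CL$ is a positive integer. Append $m$ layers of $W$ identity units with all weights 1, followed by an output unit with weights $\Gamma W^{-m}$. This restores the output. Finally, replace each hidden identity unit by two ReLU units, using $t=\sigma(t)-\sigma(-t)$. ∎

### 2.2. Ideas for proving Theorems 1.1 and 1.3

The proof has three steps.

- On an admissible parallelepiped, we approximate $f$ by a multilevel piecewise polynomial whose integer coefficients have total description length $O(n)$.
- We evaluate this piecewise polynomial by a circuit, away from the mesh hyperplanes.
- We join the circuits over a cover of $K$ and repair the error near the hyperplanes.

In the next three theorems we assume that $n=n(W,L)$ and

$$\|f\|_{L^p(K)}\le1,\qquad W^{-\alpha L}\le\varepsilon\le1,\qquad\omega^r_\lambda(f,t)_q\le\varepsilon\,(n^{1/d}t)^\theta\quad(0<t\le n^{-1/d}).\tag{2.2}$$

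**Theorem 2.3.** *Let $\mathcal A([0,1]^d)$ be admissible. There is a function*

$$S=S_0+\sum_{j=1}^J\eta_j\,S_j[\mathbf c^{(j)}],\qquad J\le C\log n,$$

*with $\|f\circ\mathcal A-S\|_{L^p([0,1]^d)}\le C\varepsilon$. Here $S_0$ is a polynomial of degree less than $r$ in each variable with coefficients bounded by $C$. The $\mathbf c^{(j)}$ are integer vectors, and*

$$0<\eta_j\le\varepsilon n^C,\qquad\|\mathbf c^{(j)}\|_\infty\le n^C,\qquad H(\mathbf c^{(j)})\le C\rho_j^2\,n$$

*for numbers $0<\rho_j\le1$ with $\sum_j\rho_j\le C$.*

**Theorem 2.4.** *Let $S$ be as in Theorem 2.3 and let $0<\delta<1$. There is a circuit $\psi$ of width at most $CW$, depth at most $CL$ and gain at most $\delta^{-1}W^{CL}$ with the following property. If every coordinate of $y\in[0,1]^d$ has distance at least $\delta$ from the nodes of level $J$, then $|\psi(y)-S(y)|\le C\varepsilon$.*

**Theorem 2.5.** *Let $K$ be the union of parallelepipeds $P_1,\dots,P_k$, on each of which the conclusions of Theorems 2.3 and 2.4 hold. Then there is a $(W,L)$-computable $\phi:\mathbb R^d\to\mathbb R$ with $\|f-\phi\|_{L^p(K)}\le C\varepsilon$. It vanishes outside $K$ if $p<\infty$. The constants may depend on the cover.*

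### 2.3. Proof of Theorems 1.1 and 1.3

We need the covering from [17, Section 4]. We include a proof that does not assume $K$ to be simple.

**Lemma 2.6.** *$K$ is a finite union of admissible parallelepipeds.*

*Proof.* Fix $x\in K$. Let $F$ be the face with $x$ in its relative interior, and let $v$ be a vertex of $F$. Let $\mathcal G\subset\mathcal E$ consist of the directions of the edges of $K$ leaving $v$, together with the negatives of those that belong to edges of $F$.

The cone of a polytope at a vertex is generated by the edges at that vertex [24, Lemma 3.6]. Hence, for $x'\in K$, the vector $x'-x=(x'-v)-(x-v)$ is a nonnegative combination of $\mathcal G$. By Carathéodory's theorem, it is a nonnegative combination of some basis of $\mathbb R^d$ contained in $\mathcal G$.

For each $e\in\mathcal G$ we have $x+te\in K$ for small $t>0$. This is clear for directions parallel to $F$. For an edge leaving $v$, it follows by writing $x=av+(1-a)x''$ with $a>0$ and $x''\in F$.

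By convexity, for small $\varrho$ every basis $(e_k)$ in $\mathcal G$ therefore gives an admissible parallelepiped $x+\varrho\sum_k[0,1]e_k$. These finitely many sets contain a neighborhood of $x$ in $K$. Compactness finishes the proof. ∎

*Proof of Theorems 1.1 and 1.3.* Let $\varepsilon$ be the expression in parentheses on the right side of the claimed inequality. If $\varepsilon>1$, take $\phi=0$. Otherwise (2.2) holds. Fix a cover as in Lemma 2.6 and apply Theorems 2.3 and 2.4 to each of its members. Theorem 2.5 and Lemma 2.2 then give $\phi$. ∎

**Remark 2.7.** Suppose $K$ is decomposed into finitely many $d$-dimensional convex polytopes $K_i$. We may apply Lemma 2.6 and Theorems 2.3 and 2.4 to each $K_i$ separately, and then apply Theorem 2.5 to $K$. Thus both main theorems hold with the modulus on $K$ replaced by the maximum of the moduli on the $K_i$, with $C$ depending on the decomposition. For $p=\infty$ the bound remains uniform across the interfaces.

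## 3. Proof of Theorem 2.3

**Step 1: Local approximation on an interval.** On $[0,1]$ let $\varphi(s)=(s(1-s))^\beta$ and $d\mu=ds/\varphi(s)$. Let $E(F,I)$ be the distance in $L^q(I)$ from $F$ to the polynomials of degree less than $r$.

We use Whitney's inequality in its averaged form [6, Chapter 6, §§4–5]. For every compact interval $I$ and every $F\in L^q(I)$,

$$E(F,I)^q\le\frac{C}{|I|}\iint_{\{u>0,\ s\pm ru/2\in I\}}|\Delta_u^rF(s)|^q\,du\,ds,\tag{3.1}$$

where $C$ depends only on $r$ and $q$. For $q=\infty$, here and below, $q$-th power sums and integrals are replaced by suprema.

**Lemma 3.1.** *There is a constant $\kappa>0$ with the following property. Let $0<t\le1$ and $\Lambda\ge1$. Let $\mathcal I$ be a finite family of nonoverlapping intervals in $[0,1]$ with $\mu(I)\le\Lambda t$. Then*

$$\Big(\sum_{I\in\mathcal I}E(F,I)^q\Big)^{1/q}\le C\Lambda^\kappa\Big(\frac1t\int_0^t\|\Delta^r_{h\varphi}F\|_{L^q[0,1]}^q\,dh\Big)^{1/q}.$$

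*Proof.* We have $\int_a^bs^{-\beta}ds\le\gamma(b-a)b^{-\beta}$ and $1/\varphi(s)\asymp s^{-\beta}+(1-s)^{-\beta}$. Hence

$$\varphi(s)\,\mu(I)\le C|I|\qquad(s\in I).\tag{3.2}$$

Let $\Omega(t)$ be the supremum of $(\sum E(F,I)^q)^{1/q}$ over finite nonoverlapping families with $\mu(I)\le t$.

Let $I'$ and $I''$ be the left and right two thirds of $I$. By (3.2), both have measure at most $(1-c)\mu(I)$. The norm on $I$ of a polynomial of degree less than $r$ is controlled by its norm on $I'\cap I''$. Hence $E(F,I)\le C(E(F,I')+E(F,I''))$. It follows that $\Omega(t)\le C\,\Omega((1-c)t)$ for all $t>0$. Iterating gives $\Omega(\Lambda t)\le C\Lambda^\kappa\,\Omega(t/4)$.

Since $\mu([0,1])\ge1$, we can cut $[0,1]$ into at least four intervals of equal measure between $t/4$ and $t/2$. Let $U_1,U_2,\dots$ be the unions of two adjacent ones. Every interval of measure at most $t/4$ lies in some $U_l$. Therefore $\Omega(t/4)^q\le\sum_lE(F,U_l)^q$.

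Apply (3.1) to $U_l$ and substitute $u=h\varphi(s)$. Since $1/\varphi$ is convex, on the domain of integration

$$rh=\frac{ru}{\varphi(s)}\le\mu\big([s-ru/2,\,s+ru/2]\big)\le t .$$

By (3.2), $\varphi(s)/|U_l|\le C/t$ on $U_l$. Thus

$$E(F,U_l)^q\le\frac Ct\int_0^t\int_{U_l}|\Delta^r_{h\varphi(s)}F(s)|^q\,ds\,dh .$$

Almost every point lies in at most two of the $U_l$, so summing over $l$ proves the lemma. ∎

**Step 2: Projection onto graded meshes.** Put $g=f\circ\mathcal A$. Let $\Pi_j$ be the $L^2$ projection, on each cell of level $j$, onto the polynomials of degree less than $r$ in each variable. The next estimate does not use (2.2).

**Proposition 3.2.** *For $j\ge0$ and $0<t\le1$,*

$$\|g-\Pi_jg\|_q\le C\max\{1,2^{-j}/t\}^\kappa\,\omega^r_\lambda(f,t)_q .$$

*Proof.* We have $\Pi_j=\Pi_j^{(1)}\cdots\Pi_j^{(d)}$, where $\Pi_j^{(k)}$ acts in the variable $y_k$ and has norm at most $C$ on $L^q$. By telescoping, it suffices to estimate $g-\Pi_j^{(k)}g$.

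Fix the other coordinates in $[0,1]$. The line $y_k\mapsto\mathcal A(y)$ meets $K$ in a chord of length $\ell\in[2\varrho,\operatorname{diam}K]$. Parametrize the chord by $s\in[0,1]$ in the direction $e_k$, and let $F(s)$ be the value of $f$.

For $y_k\in[0,1]$, admissibility gives $s\ge\varrho y_k/\ell$ and $1-s\ge\varrho/\ell$. Hence $\varphi(s)\ge cy_k^\beta$. By (2.1), the images of the intervals $I_{j,i}$ have $\mu$-measure at most $C2^{-j}$.

On the chord we have $\tilde d_K^\lambda=\ell^\lambda\varphi$. So a step $h\varphi(s)$ in $s$ is the step $h\ell^{1-\lambda}\tilde d_K^\lambda e_k$ in $K$. Choose $c_0\in(0,1]$ with $c_0\ell^{1-\lambda}\le1$ for all possible $\ell$, and apply Lemma 3.1 with $c_0t$ in place of $t$. A bounded projection gives near-best approximation, so

$$\int_0^1|g-\Pi_j^{(k)}g|^q\,dy_k\le C\max\{1,2^{-j}/t\}^{\kappa q}\ \frac1t\int_0^t\int_{\text{chord}}\big|\Delta^r_{h\tilde d_K^\lambda e_k}f\big|^q\,dx\,dh .$$

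Integrate over the other coordinates and use Fubini's theorem. ∎

**Step 3: Quantization.** Choose $j_0\ge1$ with $n\le2^{j_0d}<2^dn$. For $j\ge1$ put $g_j=\Pi_jg-\Pi_{j-1}g$. By (2.2) and Proposition 3.2,

$$\|g_{j_0-m}\|_q\le C\varepsilon2^{\kappa m}\quad(0\le m<j_0),\qquad\|g_{j_0+m}\|_q\le C\varepsilon2^{-\theta m}\quad(m\ge1).\tag{3.3}$$

The meshes are nested, so $g_j=S_j[\mathbf a^{(j)}]$ for a real vector $\mathbf a^{(j)}$ of length $M_j=r^d2^{jd}$. Equivalence of norms on polynomials gives $\|S_j[\mathbf a]\|_q^q\asymp\sum|Q||a_{Q,\nu}|^q$.

We claim that for $0<\tau<q/\gamma$,

$$\sum_{Q,\nu}|a^{(j)}_{Q,\nu}|^\tau\le C\,2^{jd}\,\|g_j\|_q^\tau.\tag{3.4}$$

This is immediate for $q=\infty$. For $q<\infty$, Hölder's inequality reduces it to the bound $2^{-jd}\sum_Q(2^{jd}|Q|)^{-\tau/(q-\tau)}\le C$. That bound follows from (2.1), because $(\gamma-1)\tau/(q-\tau)<1$.

For the steps $\eta_j$ chosen below, let $\mathbf c^{(j)}$ be $\mathbf a^{(j)}/\eta_j$ rounded toward zero. Put $R_j=g_j-\eta_jS_j[\mathbf c^{(j)}]$. Then

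$$\|R_j\|_\infty\le C\eta_j,\qquad\|R_j\|_q\le C\|g_j\|_q.\tag{3.5}$$

*Coarse levels.* For $j=j_0-m$ with $0\le m<j_0$, let $\eta_j=\varepsilon2^{-m}$. Then $\sum_{j\le j_0}\|R_j\|_p\le C\varepsilon$. By (3.3) and (3.4), the mean of $|c_i^{(j)}|^\tau$ is at most $C2^{(\kappa+1)\tau m}$. Hence $\|\mathbf c^{(j)}\|_\infty\le n^C$. Jensen's inequality and the bound $k\log(2M_j/k)\le2M_j$ give

$$H(\mathbf c^{(j)})\le2M_j+C\sum_i\log\big(1+|c_i^{(j)}|^\tau\big)\le C(m+1)M_j\le C(m+1)2^{-dm}n .$$

If $q=p$, we stop at $J=j_0$, since $\|g-\Pi_{j_0}g\|_p\le C\varepsilon$.

*Fine levels, for $q<p$.* The hypothesis says that $\theta>(\gamma d/q)(1-q/p)$. So we can choose $\tau<q/\gamma$ and $a>d/\tau$ with $a(1-q/p)<\theta$. For $j=j_0+m$ with $m\ge1$, let $\eta_j=\varepsilon2^{(a-\theta)m}$. By (3.3) and (3.5),

$$\|R_j\|_p\le\|R_j\|_\infty^{1-q/p}\|R_j\|_q^{q/p}\le C\varepsilon\,2^{-(\theta-a(1-q/p))m}.$$

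These errors sum to at most $C\varepsilon$. By (3.4),

$$\sum_i|c_i^{(j)}|^\tau\le Cn\,2^{-(a\tau-d)m}.\tag{3.6}$$

In particular $\|\mathbf c^{(j)}\|_\infty\le n^C$, and $\mathbf c^{(j)}=0$ for all $j$ beyond some $J\le C\log n$.

The entries are integers. So the right side of (3.6) bounds, up to a constant, both the number $k$ of nonzero entries and $\sum_i\log(1+|c_i^{(j)}|)$. Choose $\zeta\in(0,1)$ with $\zeta d<(1-\zeta)(a\tau-d)$. Since $M_j\le Cn2^{dm}$,

$$k\log(2M_j/k)\le Ck^{1-\zeta}M_j^\zeta\le Cn2^{-cm}.$$

Hence $H(\mathbf c^{(j)})\le Cn2^{-cm}$.

The projections are uniformly bounded and the cell diameters tend to zero, so $\Pi_jg\to g$ in $L^p$. With $S_0=\Pi_0g$ we therefore have $g-S=\sum_{j\ge1}R_j$, which has norm at most $C\varepsilon$.

In both cases the coefficients of $S_0=\Pi_0g$ are bounded by $C\|g\|_p\le C$. The theorem follows with $\rho_j=2^{-c|j-j_0|}$ for a small $c>0$. ∎

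## 4. Proof of Theorem 2.4

In this section $D$ denotes an arbitrary fixed positive integer.

**Step 1: Products and fractional parts.**

**Lemma 4.1.**

(a) *The product of a bounded number of factors in $[-1,1]$ is approximated within $W^{-DL}$ by a $(W,L)$-computable function.*

(b) *For $0<\delta<1$ there is a circuit of width at most $CW$, depth at most $CL$ and gain at most $\delta^{-1}W^{CL}$ that returns the fractional part of every $v\in[0,W^{DL}]$ with $\operatorname{dist}(v,\mathbb Z)\ge\delta$.*

*Proof.* Let $T(v)=\operatorname{dist}(v,2\mathbb Z)$. On $[0,1]$, the function $Z(x)=T(Wx)$ is computed by one hidden layer of $W$ units with weights $O(W)$. Its $l$-th iterate is $Z^l(x)=T(W^lx)$.

(a) Let $w(x)=x(1-x)$, and let $\bar w$ be its piecewise linear interpolant at the points $i/W$. Then $w=\bar w+W^{-2}\,w\circ Z$ on $[0,1]$. Iterating,

$$\Big|w-\sum_{l<m}W^{-2l}\,\bar w\circ Z^l\Big|\le W^{-2m}.$$

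The sum is computed along a single chain of iterates. Take $m=CL$, and use $x^2=|x|-w(|x|)$ and $xy=(\frac{x+y}2)^2-(\frac{x-y}2)^2$. For more factors, clip to $[-1,1]$ after each multiplication.

(b) The function $T(v)=Z^{DL}(W^{-DL}v)$ is $(W,L)$-computable on $[0,W^{DL}]$. For the given $v$, the number

$$b=\frac12+\frac{T(v+\delta)-T(v)}{2\delta}$$

is 1 if $\lfloor v\rfloor$ is even and 0 otherwise. The fractional part is $G_1(1-b,T(v))+G_1(b,1-T(v))$. Each path meets the weight $1/(2\delta)$ at most once. ∎

**Step 2: Storage of integer vectors.** We begin with a table of $O(W^2L)$ real numbers. Tables of this size are standard [5], but we need to control the gain.

**Lemma 4.2.** *Let $0=t_0<\dots<t_m\le W^{DL}$ be integers, with $m\le DW^2L$, and let $|z_l|\le W^{DL}$. Consider the function on $\mathbb Z$ that equals $z_l$ for $t_{l-1}<i\le t_l$ and vanishes elsewhere. It is $(W,L)$-computable.*

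*Proof.* Split the intervals into at most $DL$ batches of $W^2$ consecutive ones, padding the last batch with unit intervals of value zero. By summation in series, it suffices to treat one batch with width $CW$, bounded depth and gain $W^{CL}$.

Split the batch into $W$ groups of $W$ consecutive intervals. For integers $i$ and $t$,

$$\mathbf 1[i>t]=\sigma(i-t)-\sigma(i-t-1).$$

This gives the $W$ indicators of the groups. The $W+1$ endpoints and the $W$ values of the group containing $i$ are linear combinations of these indicators. All of them are zero if no group contains $i$.

Apply the same formula with the computed endpoints in place of $t$. This gives the indicators $e_l$ of the intervals in that group. If $\hat z_l$ are the computed values, return $\sum_lG_R(1-e_l,\hat z_l)$ with $R=W^{DL}$. ∎

**Proposition 4.3.** *Let $\mathbf c\in\mathbb Z^M$ satisfy $M\le W^{DL}$, $\|\mathbf c\|_\infty\le W^{DL}$ and $H(\mathbf c)\le DW^2L^2\log W$. Then the map $i\mapsto c_i$ on $\{1,\dots,M\}$ is $(W,L)$-computable.*

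*Proof.* We write $\mathbf c$ as a program, store the program in a table, and execute about $\log W$ instructions per layer. We may assume $\mathbf c\ne0$.

*The program.* There are three integer registers $(u,v,w)$ and five instructions:

$$\mathsf D_\epsilon:\ v\leftarrow2v+\epsilon\quad(\epsilon=0,\pm1),$$

$$\mathsf M:\ (u,v)\leftarrow(u-v,\,0),\qquad\mathsf O:\ (v,w)\leftarrow(0,\ w+v\,\mathbf 1[u=0]).$$

Starting from $v=0$, a nonzero integer $z$ can be loaded into $v$ by at most $1+\log|z|$ instructions $\mathsf D_\epsilon$.

Let $i_1<\dots<i_k$ be the support of $\mathbf c$, and let $i_0=0$. *Record $l$* loads $i_l-i_{l-1}$, executes $\mathsf M$, loads $c_{i_l}$, and executes $\mathsf O$. Its length is at most

$$4+\log(i_l-i_{l-1})+\log|c_{i_l}|\le CL\log W .$$

By concavity of the logarithm, the total length of the records is at most $4H(\mathbf c)$.

Suppose we run records $l'+1,\dots,l''$ from the state $(i-i_{l'},0,0)$. When the instruction $\mathsf O$ of record $l$ is reached, we have $u=i-i_l$. Hence the run ends with $w=c_i$ whenever $i_{l'}<i\le i_{l''}$.

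*Storage.* Group consecutive records into blocks, closing a block as soon as its length reaches $L\log W$. There are at most $CW^2L$ blocks, each of length at most $CL\log W$.

Let $b=\max\{1,\lfloor\log_{10}W\rfloor\}$ and $A=5^b$. Then $b\asymp\log W$ and $bA\le10^b\le5W$. Call a string of $b$ instructions a *word*. Number the words $0,\dots,A-1$, with $\mathsf D_0\cdots\mathsf D_0$ numbered 0.

The instruction $\mathsf D_0$ does nothing when $v=0$. So we can pad all blocks to a common number $m\le CL$ of words. Encode the block $a_1,\dots,a_m$ by

$$z=\sum_{t=1}^m2a_t(2A)^{-t}\in[0,1).$$

By Lemma 4.2, we can compute from $i$ the offset $i_{l'}$ and the code $z$ of the block with $i_{l'}<i\le i_{l''}$. For $i>i_k$ both outputs are zero, and the resulting run correctly ends with $w=0$.

*Execution.* We process one word with width $CW$ and bounded depth, and repeat this $m$ times. We have $2Az=2a_1+z'$, where $z'\in[0,1)$ encodes the remaining words. Hence for every integer $a$,

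$$\mathbf 1[a_1\ge a]=\sigma(2Az-2a+1)-\sigma(2Az-2a).$$

This yields $z'$ and all the indicators $e_a=\mathbf 1[a_1=a]$, using weights $O(W)$.

Every instruction acts affinely on $(u,v)$. So a fixed word $a$ sends $(u,v)$ to an affine image $(u_a,v_a)$. It also adds to $w$ at most $b$ terms $v_{a,t}\mathbf 1[u_{a,t}=0]$, where $(u_{a,t},v_{a,t})$ are again affine images of $(u,v)$. All these affine maps have integer coefficients bounded by $3^b\le5W$. Throughout the run their values are bounded by $R=3^{bm}M\le W^{CL}$.

We compute these images for all words at once and update the registers by

$$u\leftarrow\sum_aG_R(1-e_a,u_a),\qquad v\leftarrow\sum_aG_R(1-e_a,v_a),$$

$$w\leftarrow w+\sum_{a,t}G_R\big(1-e_a+|u_{a,t}|,\ v_{a,t}\big).$$

The first argument of each gate is a nonnegative integer, so the update is exact. It uses $O(bA)=O(W)$ units.

*The gain.* Divide the units of the $m$ execution stages into three classes:

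1. those computing $z$, $e_a$ and $1-e_a$;
2. those computing $u$ and $v$ (including their gates), their affine images, and $1-e_a+|u_{a,t}|$;
3. those computing $w$, including its gates.

No edge leads from a later class to an earlier one. The weight $-R$ occurs only on edges between different classes, so a path meets it at most twice. All other weights are $O(W)$. The gain is therefore at most $R^2(CW)^{CL}\le W^{C'L}$. ∎

**Step 3: Assembly of the levels.** We give level $j$ the budget

$$(W_j,L_j)=\begin{cases}\big(\lceil\rho_jW+\sqrt W\rceil,\ L\big),&W\ge L,\\[2pt] \big(W,\ \lceil\rho_jL+\sqrt L\rceil\big),&W<L.\end{cases}$$

We have $n\le\max\{W,L\}^5$ and $L\le4^{\sqrt L}$. So in both cases

$$n(W_j,L_j)\ge\tfrac12\rho_j^2\,n,\qquad n\le W_j^{10L_j},\qquad W_j^{L_j}\le W^{3L}.\tag{4.1}$$

Let $V_j$ be the piecewise linear function on $[0,1]$ that interpolates the values $V_j(\chi(i2^{-j}))=i$. It is linear on $[0,2^{-j\gamma}]$ and equals $2^j\chi^{-1}$ on $[2^{-j\gamma},1]$. Thus it has at most $j+1\le C\log n\le CW_jL_j$ pieces, and its slopes lie in $[1,n^C]$. Summing its ReLU terms in series, $W_j$ at a time, shows that $V_j$ is $(W_j,L_j)$-computable.

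Let $y$ be as in Theorem 2.4, and let $Q$ be its cell of level $j$. Each $V_j(y_k)$ has distance at least $\delta$ from $\mathbb Z$. With the budget $(W_j,L_j)$ we proceed as follows.

1. Lemma 4.1(b) gives the fractional parts of the numbers $V_j(y_k)$. These are the coordinates of $\xi_Q(y)$. Subtraction gives the integer parts.
2. Order the entries of $\mathbf c^{(j)}$ lexicographically. For each $\nu$, the position of $c^{(j)}_{Q,\nu}$ is an affine function of the integer parts. By (4.1), Proposition 4.3 applies and retrieves these $r^d$ entries.
3. After the entries are scaled into $[-1,1]$, Lemma 4.1(a) evaluates $S_j[\mathbf c^{(j)}](y)$ within $n^{-D}$, for any fixed $D$.

The resulting circuit has width at most $CW_j$, depth at most $CL_j$ and gain at most $\delta^{-1}W^{CL}$. Multiply it by $\eta_j$. For large $D$, the errors add up to at most $J\varepsilon n^{C-D}\le\varepsilon$.

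If $W\ge L$, then $J\le C\sqrt W$. Hence $\sum_jW_j\le CW$, and we sum the levels in parallel. If $W<L$, then $J\le C\sqrt L$. Hence $\sum_jL_j\le CL$, and we sum them in series. Finally, Lemma 4.1(a) evaluates $S_0$ within $CW^{-\alpha L}\le C\varepsilon$. ∎

## 5. Proof of Theorem 2.5

Transport the functions $S$ and $\psi$ to $P_i$, and call them $S^i$ and $\psi^i$. The mesh hyperplanes of all the $P_i$, including those that contain their facets, form $m=kd$ families of parallel hyperplanes. Each family has at most $n^C$ members, at mutual distance at least $n^{-C}$.

Let $B_\delta$ be the set of points at distance less than $\delta$ from one of these hyperplanes. Then

$$|K\cap B_\delta|\le n^C\delta.\tag{5.1}$$

By the bounds in Theorem 2.3, each polynomial piece of $S^i$ is bounded by some $R=n^C$ and is $R$-Lipschitz on its cell.

We take $\delta=W^{-DL}$, with a constant $D$ fixed below. Theorem 2.4, applied with $c\delta$, makes $\psi^i$ a $(W,L)$-computable function with $|\psi^i-S^i|\le C\varepsilon$ on $P_i\setminus B_\delta$. We may clip $\psi^i$ to $[-R,R]$.

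**Step 1: Selection of a parallelepiped.** For a convex polytope $P$, let $a_F$ be the signed distance to the hyperplane of the facet $F$, positive inside $P$. Put

$$\iota_{P,\delta}=\min\big\{1,\ \sigma\big(\delta^{-1}\min_Fa_F\big)\big\}.\tag{5.2}$$

This is a circuit of bounded size and gain at most $C/\delta$. Write $\iota_i=\iota_{P_i,\delta}$. It vanishes outside $P_i$ and equals 1 on $P_i\setminus B_\delta$. Define

$$\Phi=\sum_{i=1}^kG_R\Big(1-\iota_i+\sum_{i'<i}\iota_{i'},\ \psi^i\Big).$$

Then $\Phi$ is $(W,L)$-computable, $|\Phi|\le kR$, and $\Phi=0$ outside $K$. At a point $x\in K\setminus B_\delta$ it equals $\psi^i(x)$ for the first $i$ with $x\in P_i$.

For $p<\infty$, compare $f$ and $\Phi$ at each point with $S^i$ for this first $i$. By (5.1),

$$\|f-\Phi\|_{L^p(K)}\le C\varepsilon+(k+1)R\,(n^C\delta)^{1/p}.$$

This is at most $C\varepsilon$ for large $D$, and we take $\phi=\Phi$.

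**Step 2: Removal of the exceptional set for $p=\infty$.** We know that $|f-\Phi|\le C\varepsilon$ on $K\setminus B_\delta$.

We claim that, for a large constant $C_1$, the function $f$ oscillates by at most $C\varepsilon$ on each segment in $K$ of length at most $\varepsilon n^{-C_1}$. Such a segment meets at most $2^d$ closed cells of each $P_i$. On a closed cell, $f$ is by continuity within $C\varepsilon$ of an $R$-Lipschitz polynomial. The image of the segment under $f$ is thus an interval covered by $k2^d$ sets of diameter at most $C\varepsilon$. This proves the claim. Enlarge $C_1$ so that distinct hyperplanes of one family are more than $3n^{-C_1}$ apart.

By (5.1), there are $\zeta=n^{-C}$ and a point $z\in K\setminus B_\zeta$. Choose a constant $D_1$ such that $\eta=W^{-D_1L}$ satisfies

$$2m\eta\le1,\qquad2m\eta\operatorname{diam}K\le\varepsilon n^{-C_1}.$$

Then choose $D$ so large that $\delta<\min\{n^{-C_1},\zeta\eta/3\}$. For $x\in K$ put

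$$x_l=x+l\eta(z-x)\in K,\qquad l=0,\dots,2m .$$

By the claim, $|f(x_l)-f(x)|\le C\varepsilon$ for all $l$.

Suppose that for two different indices $l$ the points $x_l$ lie within $\delta$ of hyperplanes of one family. By the separation, the two hyperplanes coincide. Let $a$ be the signed distance to this hyperplane. The affine function $t\mapsto a(x+t(z-x))$ has absolute value less than $\delta$ at two points of $[0,1]$ at least $\eta$ apart. Hence $|a(z)|\le3\delta/\eta<\zeta$, which contradicts the choice of $z$.

So $x_l\in B_\delta$ for at most $m$ indices $l$. At least $m+1$ of the $2m+1$ values $\Phi(x_l)$ are therefore within $C\varepsilon$ of $f(x)$, and so is their median. This median is the required $(W,L)$-computable function $\phi(x)$. ∎

## 6. Consequences and optimality

*Proof of Corollary 1.2.* Put $\omega=\omega^1_\lambda(f,n^{-1/d})_\infty$. By Proposition 3.2 with $j=0$ and $r=1$, the function $f$ is within $Cn^{\kappa/d}\omega$ of a constant on each parallelepiped of the cover. Since $K$ is connected,

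$$o:=\max_Kf-\min_Kf\le Cn^{\kappa/d}\omega .$$

If $o=0$, take $\phi$ constant. Otherwise apply Theorem 1.1 to $(f-\min_Kf)/o$ with $\alpha=5\kappa/d$, and undo the normalization. The additive term becomes $o\,W^{-\alpha L}\le C\omega$.

For the last statement, clip $\phi$ to $[-R,R]$ with $R=\|f\|_\infty$. Then use $G_R(1-\iota_{K,\delta},\phi)$, where $\iota_{K,\delta}$ is given by (5.2) with $\delta=\operatorname{dist}(K',\partial K)$. ∎

*Proof of Theorem 1.4.* For the upper bound, apply Theorem 1.1 if $q=p$, and Theorem 1.3 with $\theta=s$ if $q<p$. Use $\alpha=5s/d$, and use $\lfloor W/C\rfloor$ and $\lfloor L/C\rfloor$ in place of $W$ and $L$.

The lower bounds follow the usual packing argument (compare [13, 16]). Divide a fixed cube $Q_0\subset K$ into $m^d\ge8$ equal cubes. Let $h_1,\dots,h_{m^d}$ be translates of a fixed nonnegative smooth bump, dilated by $1/m$, one supported in each cube. For $\epsilon\in\{0,1\}^{m^d}$ put

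$$f_\epsilon=c_0m^{-s}\sum_i\epsilon_ih_i .$$

Since $s\le r$,

$$|\Delta_v^rf_\epsilon|\le Cc_0m^{-s}\min\{1,m|v|\}^r\le Cc_0|v|^s .$$

As $\tilde d_K$ is bounded, $f_\epsilon\in\mathcal B$ for small $c_0$.

By the Varshamov–Gilbert bound, at least $2^{m^d/8}$ of these functions are pairwise $c_1m^{-s}$-separated in $L^1(Q_0)$. Suppose that $E(W,L,B)<c_2m^{-s}$ with $c_2$ small enough. Then their approximants are pairwise $\frac12c_1m^{-s}$-separated in $L^1(Q_0)$. This remains true after clipping them to $[0,Cm^{-s}]$, an interval containing the values of all $f_\epsilon$.

*Case $B\le W^b$.* All networks in the class fit into one architecture with at most $CW^2L$ parameters. By induction over the layers, changing each parameter by at most $\zeta$ within $[-B,B]$ changes the output on $K$ by at most $\zeta W^{CL}$. Discretizing the parameters gives

$$m^d\le CW^2L\,(L\log W+\log m).$$

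For $m=\lceil(Dn)^{1/d}\rceil$ with $D\ge8$, this implies $Dn\le Cn\log D$. That is false for a large constant $D$. Hence $E(W,L,B)\ge cn^{-s/d}$.

*Case $B=\infty$.* By [2, Theorems 7 and 10], the pseudo-dimension of $\mathcal N(W,L,\infty)$ is at most

$$V=CW^2L^2\min\{\log(WL),W\},$$

and clipping does not increase it. By Haussler's theorem [8], a class of $[0,1]$-valued functions of pseudo-dimension at most $V$ contains at most $e(V+1)(2e/\zeta)^V$ functions that are $\zeta$-separated in $L^1$ of a probability measure. After rescaling, our clipped approximants are separated by a constant $\zeta$. Hence $m^d\le CV$. Taking $m=\lceil(DV)^{1/d}\rceil$ with $D$ large gives a contradiction, so $E(W,L,\infty)\ge cV^{-s/d}$. ∎

## 7. Conclusions and future directions

On every convex polytope, ReLU networks of width $O(W)$ and depth $O(L)$ satisfy a Jackson inequality at the scale $(W^2L^2\log W)^{-1/d}$. The inequality admits stronger boundary weights than that of Ditzian and Totik. For polynomially bounded parameters it gives the exact order of approximation on the associated smoothness classes, including Sobolev and Besov classes in the nonlinear regime.

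Three questions are left open. For unrestricted parameters, the upper and lower bounds still differ by a logarithmic factor when $\log L\gg\log W\gg1$, as they already do for Hölder balls [13, 15]. We have not treated the endpoint $s=\frac{2d}{2-\lambda}(\frac1q-\frac1p)$ or exponents $q<1$. Finally, we have not tracked how the constants depend on $d$ and $K$, whereas for Hölder balls on the cube they are known to be polynomial in $d$ [13].
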